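\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tor}{\mathrm{Tor}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\varepsilon}

\title{Compatibility of the Kinematic and Dynamic\\ Boltzmann-Hamel Equations for Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We will study when all solutions of the kinematic Boltzmann-Hamel equations also minimize, on short
arcs, the integral of the squared control force. The systems are fully actuated, with bracket
generating constraints and no potential, and both costs are measured in the kinetic energy metric.
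We will show that, on an open dense set, the matrices of Hamel coefficients must be linearly
independent and span a space closed under cubing. On Carnot groups this condition is also sufficient.
We then find, up to local equivalence and scale, all such systems with one constraint, with two
controls, or with strongly bracket generating constraints. In the last case they are the H-type
groups, the Hopf fibrations and their noncompact duals.
\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

Optimal control of a nonholonomic system can be posed at the level of velocities or at the level of
forces, see \cite{bloch}, \cite{hussein}, and \cite{bcgm}. For a system with $n$ coordinates and $m$
constraints, Maruskin and Bloch \cite{mb} cast both problems in Boltzmann-Hamel form. The kinematic
problem gives $2n$ first order equations, and the dynamic problem gives $4n-2m$. It is natural to ask
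when the smaller system already solves the larger problem. When is every shortest motion, run at
constant speed, also a motion of least control effort between its initial and final states? Without
constraints this is always so, since a geodesic needs no force. With constraints, a shortest motion
must in general be steered.

Earlier comparisons address different questions. Conditions under which a vakonomic motion needs no
force at all are studied in \cite{cortes} and \cite{alekseevsky}. The kinematic and dynamic problems
are related in \cite{barbero}, for minimum time and for costs that do not depend on the controls. On
the geometric side, the closest work is the classification of H-type foliations with a parallel
horizontal Clifford structure in \cite{bgrv}. There the foliation and the Clifford structure are
hypotheses. For strongly bracket generating constraints we will derive both from optimality, and only
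a few of the spaces in that classification will remain.

In this paper, we call a system \textit{compatible} if every solution of the kinematic equations is
dynamically optimal for a short time. We show that, on an open dense set, the constraints of a
compatible system have step two, and the span of the matrices of Hamel coefficients is closed under
$A\mapsto A^3$ (Theorem \ref{thm:cube}). This is the exact condition on these matrices, since every
Carnot group satisfying it is compatible (Theorem \ref{thm:carnot}). We then determine locally all
compatible systems with strongly bracket generating constraints (Theorem \ref{thm:fat}), with one
constraint (Theorem \ref{thm:one}), and with two controls (Corollary \ref{cor:two}). These last three
results assume no symmetry.

\subsection{Conventions}

All data are smooth. The configuration manifold $Q$ is connected, has dimension $n$, and carries a
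kinetic energy metric $g=\ip{\cdot}{\cdot}$. There is no potential. The $m\ge1$ constraints define a
bracket generating distribution $D$, and forces of any size may be applied in every direction of $D$.
We put $V=D^\perp$ and denote projections by subscripts. The letters $X,Y,u$ denote vectors in $D$,
the letter $Z$ a vector in $V$, and $\mu,\nu$ elements of $V^*$, which we also view as one-forms
vanishing on $D$. Two systems are \textit{equivalent} if a diffeomorphism matches $D$, $V$ and $g|_D$.
The two control problems depend only on these data.

\section{THE TWO OPTIMAL CONTROL PROBLEMS}

In this section we will put both sets of Boltzmann-Hamel equations in covariant form, and then define
compatibility precisely.

\subsection{A Connection Adapted to the Constraints}

Let $\nabla^g$ be the Levi-Civita connection. Define a symmetric operator $\tau_Z$ on $D$ by
$2\ip{\tau_ZX}{Y}=(\mathcal L_Zg)(X,Y)$. We use the following variant of the Bott connection
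(compare \cite{hladky}, \cite{bgrv}):
\[
\nabla_XY=(\nabla^g_XY)_D,\quad \nabla_ZX=[Z,X]_D+\tau_ZX,\quad
\nabla_XZ=[X,Z]_V,\quad \nabla_ZZ'=(\nabla^g_ZZ')_V .
\]
It preserves $D$, $V$ and $g|_D$. With $\Omega(X,Y)=[X,Y]_V$ and $\Theta(Z,Z')=[Z,Z']_D$, its torsion is
\[
\Tor(X,Y)=-\Omega(X,Y),\qquad \Tor(Z,X)=\tau_ZX,\qquad \Tor(Z,Z')=-\Theta(Z,Z').
\]
Its curvature is $R(\xi,\xi')=[\nabla_\xi,\nabla_{\xi'}]-\nabla_{[\xi,\xi']}$. Define skew operators
$J_\mu$ and $N_\mu(X)$ on $D$, and a space of such operators, by
\[
\ip{J_\mu X}{Y}=\mu(\Omega(X,Y)),\qquad N_\mu(X)=(\nabla_XJ)_\mu,\qquad W_q=\{J_\mu:\mu\in V_q^*\}.
\]
Take a quasi-basis consisting of a frame $e_\sigma$ of $V$ and an orthonormal frame $e_I$ of $D$. The
Hamel coefficients are given by $[e_i,e_j]=\gamma^k_{ij}e_k$, so that
$(J_\mu u)_I=\mu_\sigma\gamma^\sigma_{SI}u^S$. Thus $W_q$ is spanned by the $m$ \textit{Hamel matrices}
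$(\gamma^\sigma_{SI})$. They are linearly independent exactly when $D+[D,D]=TQ$ at $q$, that is, when
$D$ has step two there.

We record some consequences of the first Bianchi identity. For three vectors in $D$, its
$V$-component reads
\begin{equation}\label{eq:cyc}
\ip{N_\mu(X)Y}{Y'}+\ip{N_\mu(Y)Y'}{X}+\ip{N_\mu(Y')X}{Y}=0 .
\end{equation}
If $N_\mu(u)u=0$ for all $u$, these three terms are equal, and so $N_\mu=0$.

Suppose next that $J_\mu^2=-\Id$ and that every $N_\mu(X)$ anticommutes with $J_\mu$. Then
$\ip{N_\mu(X)Y}{Y'}$ vanishes when $Y,Y'$ have opposite complex types. By \eqref{eq:cyc}, it vanishes
unless all three vectors have the same type. This is the usual almost K\"ahler identity
\begin{equation}\label{eq:type}
N_\mu(J_\mu X)=N_\mu(X)J_\mu=-J_\mu N_\mu(X).
\end{equation}

Finally, suppose $\tau=0$. Then the $D$-component of the same Bianchi identity shows that $R$,
restricted to $D$, has all the symmetries of a Riemannian curvature tensor. The identity for $X,Y,Z$
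splits into
\begin{align}
R(X,Y)Z&=-(\nabla_Z\Omega)(X,Y),\label{eq:bV}\\
R(Z,X)Y-R(Z,Y)X&=\Theta(\Omega(X,Y),Z).\label{eq:bD}
\end{align}

\subsection{The Boltzmann-Hamel Equations}

A \textit{motion} is an $H^2$ curve with velocity $u=\dot q\in D$. Dots on vectors and covectors will
denote covariant derivatives. By the Lagrange-D'Alembert principle the control force is $a=\dot u$.
The kinematic cost is $\frac12\int|u|^2dt$, with the end configurations fixed. The dynamic cost is
$\frac12\int|a|^2dt$, with the end configurations and velocities fixed.

For a variation with parameter $s$ and variation field $Y+Z$, the transpositional relations become
\[
\nabla_s\dot q=(\dot Y+\tau_Zu)+(\dot Z+\Omega(u,Y)),\qquad
\nabla_s\nabla_t\dot q_D=\nabla_t\nabla_s\dot q_D+R(Y+Z,u)u .
\]
Define $\tau(u)\in V^*$ by $\tau(u)(Z)=\ip{\tau_Zu}{u}$. Varying
$\int(\frac12|\dot q_D|^2+\mu(\dot q))\,dt$ and integrating by parts gives the kinematic equations
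\begin{equation}\label{eq:K}
\dot u=J_\mu u,\qquad \dot\mu=\tau(u).
\end{equation}
In the above quasi-basis these are the equations of \cite[Theorem 3]{mb}. Their solutions are the
normal sub-Riemannian geodesics. They have constant speed, and their short arcs minimize the
kinematic cost.

Define $\rho(u,a)\in D$ by $\ip{\rho(u,a)}{Y}=\ip{R(Y,u)u}{a}$. Varying
$\int(\frac{\nu_0}2|\nabla_t\dot q_D|^2-\nu(\dot q))\,dt$, with $\nu_0$ constant, gives
\begin{equation}\label{eq:D}
\nu_0\big(\ddot a+\rho(u,a)\big)=J_\nu u,\qquad
\dot\nu(Z)=\nu_0\big(\ip{\tau_Zu}{\dot a}-\ip{R(Z,u)u}{a}\big).
\end{equation}
For $\nu_0=1$ these are the dynamic equations of \cite[Theorem 4]{mb}. The cost is extended off the
constraints differently there, which only redefines the multiplier.

We will need to substitute \eqref{eq:K} into \eqref{eq:D} when $\tau=0$. In that case $\mu$ is parallel
and $\rho(u,a)=R(a,u)u$. Write $A=J_\mu$ and $N=N_\mu$, so that $a=Au$ and $\dot a=A^2u+N(u)u$.
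Differentiating again and using \eqref{eq:bD}, equations \eqref{eq:D} with $\nu_0=1$ become
\begin{equation}\label{eq:red}
A^3u+E_2+E_1=J_\nu u,\qquad \dot\nu(Z)=\ip{\Theta(\Omega(u,Au),Z)}{u},
\end{equation}
where
\begin{equation}\label{eq:E}
E_2=N(Au)u+2N(u)Au+AN(u)u,\qquad E_1=(\nabla_uN)(u)u+R(Au,u)u .
\end{equation}
Notice that $E_i$ is homogeneous of degree $i$ in $\mu$.

\subsection{Compatibility}

\begin{definition}
A motion on $[0,T]$ is \textit{dynamically optimal} if it minimizes the dynamic cost among all motions
on $[0,T]$ with the same end configurations and velocities. The system is \textit{compatible} if every
solution of \eqref{eq:K} is dynamically optimal on some interval $[0,T]$, where $T>0$ may depend on the
solution.
\end{definition}

Equations \eqref{eq:D} are those of Pontryagin's Maximum Principle \cite{agrachev} for the control
system $\dot q=u$, $\dot u=a$ on $D$. The costate is $\nu_0a$ in the velocity directions and
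$(-\nu_0\dot a,-\nu)$ in the configuration directions. They are therefore necessary for optimality.

Conversely, take a solution with $\nu_0=1$. The maximized Hamiltonian on $T^*D$ is smooth, since the
control enters the dynamics linearly and the cost quadratically. The method of characteristics gives a
solution $S(t,q,u)$ of the Hamilton-Jacobi equation with the given initial costate, for small $t$ and
for states in a neighborhood $\mathcal O$ of the initial one. Then $dS/dt\le\frac12|a|^2$ along all
motions in $\mathcal O$, with equality along the given one. A competitor of lower cost has
$\int_0^T|a|\,dt=O(T)$ by Cauchy-Schwarz, so it stays in $\mathcal O$ if $T$ is small. Hence there is no
such competitor. We obtain the following standard facts.

\begin{lemma}\label{lem:pmp}
A smooth dynamically optimal motion satisfies \eqref{eq:D} with $(\nu_0,\nu(0))\ne0$. A solution of
\eqref{eq:D} with $\nu_0=1$ is dynamically optimal on $[0,T]$ for small $T$.
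\end{lemma}

\section{CONDITIONS ON THE HAMEL COEFFICIENTS}

In this section we will derive conditions that every compatible system must satisfy. We then apply
them to the vertical and the falling rolling disc.

\subsection{Theory}

Assume the system is compatible. Call a point \textit{regular} if $\dim W_q$ is constant near it. The
regular points form an open dense set.

\paragraph{The force has constant magnitude.}
Let $q(t)$ solve \eqref{eq:K} and be dynamically optimal on $[0,T]$. For $\chi\in C_c^\infty(0,T)$, the
motion $q(t+s\chi(t))$ is a competitor with force $(1+s\dot\chi)^2a+s\ddot\chi u$, where $a$ and $u$ are
evaluated at $t+s\chi$. Since $\ip{a}{u}=0$, the derivative of its cost at $s=0$ is
\[
\frac12\int_0^T\Big(4\dot\chi|a|^2+\chi\frac{d}{dt}|a|^2\Big)dt=\frac32\int_0^T\dot\chi\,|a|^2\,dt .
\]
Hence $|a|$ is constant. Now $a=J_\mu u$ and $\dot a=J_\mu^2u+N_\mu(u)u+J_{\tau(u)}u$, so
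\[
\ip{J_\mu u}{N_\mu(u)u}+\ip{J_\mu u}{J_{\tau(u)}u}=0
\]
for all initial data. The two terms have different degrees in $\mu$, so each vanishes. Taking
$\mu=\tau(u)$ in the second, we find that everywhere on $Q$
\begin{align}
J_{\tau(u)}u&=0,\label{eq:a}\\
\ip{J_\mu u}{N_\mu(u)u}&=0.\label{eq:b}
\end{align}

\paragraph{The step is two.}
Near a regular point, the kernel of $\mu\mapsto J_\mu$ is a subbundle of $V^*$. Let $\lambda$ be a section
of it. Then $N_\lambda(X)=-J_{\nabla_X\lambda}$. Replacing $\mu$ by $\mu+\lambda$ in \eqref{eq:b} gives
$\ip{J_\mu u}{N_\lambda(u)u}=0$, and the choice $\mu=\nabla_u\lambda$ gives $N_\lambda(u)u=0$. By
\eqref{eq:cyc}, $N_\lambda=0$. Thus $\nabla_X\lambda$ is again a section of the kernel.

As a one-form, $\nabla_X\lambda$ is the Lie derivative $\mathcal L_X\lambda$: both vanish on $D$, and they
agree on $V$ by the definition of $\nabla_XZ$. From
$\lambda([X,\xi])=X(\lambda(\xi))-(\mathcal L_X\lambda)(\xi)$ it follows by induction that all sections of
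the kernel annihilate all iterated brackets of sections of $D$. Since $D$ is bracket generating, the
kernel is zero.

\paragraph{Slow motions.}
Fix a regular point $q$. Choose $A=J_\mu\in W_q$ with the largest number of distinct eigenvalues that
occurs in $W_q$. Such elements form a nonempty Zariski open, hence dense, subset of $W_q$. Choose
$u_0\in D_q$ with a nonzero component in every complex eigenspace of $A$.

Solve \eqref{eq:K} with initial data $(q,\ve u_0,\mu)$ and write $u=\ve v$. Lemma \ref{lem:pmp} provides
multipliers, which we scale so that $(\nu_0,\nu(0))$ has unit norm. The equations read
\[
\dot q=\ve v,\quad \dot v=J_\mu v,\quad \dot\mu=\ve^2\tau(v),\quad
\nu_0\big(\dddot v+\ve^2\rho(v,\dot v)\big)=J_\nu v,
\]
and $\dot\nu$ also carries a factor $\ve^2$. Differentiate the fourth equation $j$ times at $t=0$, and
eliminate derivatives by means of the others. The result is polynomial in $\ve$ and linear in
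$(\nu_0,\nu(0))$, and has the form
\[
(\nu_0A^3-J_{\nu(0)})A^ju_0=O(\ve).
\]
Let $\ve\to0$ along a sequence on which the multipliers converge. Since $\nu\mapsto J_\nu$ is injective,
we obtain a nonzero pair $(\nu_0,B)\in\R\times W_q$ such that $B$ and $C=\nu_0A^3$ agree on all the
vectors $A^ju_0$. In particular, they agree on one eigenvector for each eigenvalue of $A$.

\paragraph{From eigenvectors to matrices.}
We claim that $B=C$. The argument is in the spirit of the property L of Motzkin and Taussky \cite{mt}.
Let $\alpha_i$ be the distinct eigenvalues of $A$. The matrix $A+sB\in W_q$ has the eigenvalues
$\alpha_i+s\nu_0\alpha_i^3$, which are distinct for small $s$. By the choice of $A$ it has no others, and
by continuity their multiplicities are those of the $\alpha_i$. So $A+sB$ and $A+sC$ have the same
spectrum. Comparing the coefficients of $s^2$ in the traces of their squares, and of $s$ in the traces
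of their fourth powers, gives
\[
\tr B^2=\tr C^2,\qquad \tr A^3B=\tr A^3C .
\]
Hence $\tr CB=\tr C^2$ and $\tr(B-C)^2=0$. As $B-C$ is real and skew, $B=C$. Since $(\nu_0,B)\ne0$, we
have $\nu_0\neq0$, and so $A^3\in W_q$. By density this holds for all $A\in W_q$. We have proved:

\begin{theorem}\label{thm:cube}
At every regular point $q$ of a compatible system, the $m$ Hamel matrices are linearly independent, so
that $D$ has step two, and their span is closed under cubing:
\[
A\in W_q\quad\Longrightarrow\quad A^3\in W_q .
\]
\end{theorem}

\subsection{The Rolling Discs}

Each of the two rolling discs of \cite{mb} has two constraints. In the quasi-velocities used there, the
nonzero entries above the diagonal of the Hamel matrices are
\[
\gamma^1_{34}=\sin\phi,\quad\gamma^2_{34}=-\cos\phi
\qquad\mbox{and}\qquad
\gamma^4_{13}=r\sin\phi\csc\theta,\quad\gamma^5_{13}=-r\cos\phi\csc\theta
\]
for the vertical and the falling disc, respectively. In both cases the two matrices are linearly
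dependent at every point. This is a property of $D$ alone, so neither system is compatible for any
choice of kinetic energy.

\section{CARNOT GROUPS}

In this section we will prove the converse of Theorem \ref{thm:cube} on Carnot groups, with an explicit
interval of optimality. The Heisenberg system will serve as an example.

\subsection{Theory}

By a \textit{Carnot system} we mean a simply connected Lie group with stratified Lie algebra
$\mathfrak g$, where $D$ is the first layer and $g$ is a left invariant metric with
$V=[\mathfrak g,\mathfrak g]$. All points are regular, and $W=W_q$ is constant. Every nonzero space of
skew matrices arises as $W$ for a Carnot system of step two.

Suppose the step is two and $W$ is closed under cubing. Polarization shows that
$A^2B+ABA+BA^2\in W$ for $A,B\in W$, so $W$ contains all odd powers of its elements. In exponential
coordinates $(x,z)$ the constraint is $\dot z=\frac12\Omega(x,\dot x)$. Left invariant sections of $D$ are
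parallel, and $\tau$, $N$, $\Theta$ vanish. Thus \eqref{eq:K} reads $\ddot x=A\dot x$, with $A=J_\mu$
constant, and \eqref{eq:red} is solved by the constant $\nu$ with $J_\nu=A^3$.

To prove optimality we adapt Hurwitz's Fourier series proof of the isoperimetric inequality. Fix
$r\ge1$, and put $B=A^{2r-1}\in W$, so that $x^{(2r)}=B\dot x$. Consider a competitor $x+y$, with
$y\in H^r_0(0,T)$ and the same end values of $z$. It has the same value of $\int\ip{Bx}{\dot x}\,dt$ as
$x$ does, which means
\[
2\int_0^T\ip{B\dot x}{y}\,dt=\int_0^T\ip{By}{\dot y}\,dt .
\]
Integrating by parts $r$ times, we obtain
\[
\int_0^T\big(|x^{(r)}+y^{(r)}|^2-|x^{(r)}|^2\big)dt
=\int_0^T|y^{(r)}|^2dt+(-1)^r\int_0^T\ip{By}{\dot y}\,dt .
\]
The $T$-periodic extension of $y$ is of class $H^r$. Write $y=\sum_jy_je^{i\omega_jt}$, where
$\omega_j=2\pi j/T$. With $\|A\|$ the operator norm,
\[
\Big|\int_0^T\ip{By}{\dot y}\,dt\Big|\le\|A\|^{2r-1}\,T\sum_j|\omega_j|\,|y_j|^2
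\le\Big(\frac{\|A\|T}{2\pi}\Big)^{2r-1}\int_0^T|y^{(r)}|^2dt .
\]
So the competitor is no cheaper when $\|A\|T\le2\pi$. The case $r=2$ is the dynamic problem. Together
with Theorem \ref{thm:cube}, this gives:

\begin{theorem}\label{thm:carnot}
A Carnot system is compatible if and only if it has step two and $W$ is closed under cubing. In that
case every solution of \eqref{eq:K} solves \eqref{eq:D} with $\nu_0=1$. If moreover
$\|J_\mu\|T\le2\pi$, then for every $r\ge1$ it minimizes $\int_0^T|x^{(r)}|^2dt$ among all curves tangent
to $D$, with $x\in H^r$, that have the same values of $q$ and of $x^{(j)}$, $j<r$, at both ends.
\end{theorem}

\subsection{The Heisenberg System}

For the Heisenberg system of \cite{brockett}, with the kinetic energy taken as above, $W=\mathfrak{so}(2)$
is closed under cubing. Its kinematic minimizers are the solutions of \eqref{eq:K} that make at most one
full turn. Each of them is therefore also a motion of least force, and of least jerk, for its own
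boundary data.

The higher dimensional system $\dot z=\sum_j\lambda_j(x_j\dot y_j-y_j\dot x_j)$, with the Euclidean
metric in $(x,y)$, is compatible exactly when the nonzero $|\lambda_j|$ are all equal. Other compatible
examples are the free groups of step two, where $W=\mathfrak{so}(n-m)$, and the \textit{H-type groups} of
Kaplan \cite{kaplan}, where $J_\mu^2=-|\mu|^2\Id$ for an inner product on $V^*$.

\section{STRONGLY BRACKET GENERATING CONSTRAINTS}

The distribution $D$ is \textit{strongly bracket generating}, or \textit{fat}, if $J_\mu$ is invertible for
every $\mu\ne0$. Contact distributions are the case $m=1$. In this section we will express compatibility
of a fat system through its curvature, check the criterion on the Hopf fibrations, and then classify.

\subsection{A Curvature Criterion}

We begin with an algebraic remark, known from \cite{tanno}. Let $R$ have the symmetries of a Riemannian
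curvature tensor, and let $J$ be an orthogonal complex structure. The derivative of
$\ip{R(Ju,u)u}{Ju}$ in the direction $w$ is
\[
2\ip{R(Ju,u)u}{Jw}+2\ip{R(u,Ju)Ju}{w}.
\]
If $R(Ju,u)u\in\R Ju$ for all $u$, then also $R(u,Ju)Ju\in\R u$, and both terms vanish for $w\perp u$. So
the function is constant on the unit sphere:

\begin{lemma}\label{lem:hol}
If $R(Ju,u)u\in\R Ju$ for all $u$, then $R(Ju,u)u=c|u|^2Ju$, with $c$ independent of $u$.
\end{lemma}

Now assume the system is fat and compatible. All points are regular.

\paragraph{Clifford relations.}
If $-\lambda^2$ is an eigenvalue of $J_\mu^2$, then $J_\mu^3+\lambda^2J_\mu$ is singular. It lies in $W_q$ by
Theorem \ref{thm:cube}, and is therefore zero. Hence $J_\mu^2=-|\mu|^2\Id$ for an inner product on $V^*$.
We replace $g|_V$ by the dual inner product, which changes only $\nabla_ZZ'$, and identify $V^*$ with $V$.
Then $\Omega(u,J_\mu u)=|u|^2\mu$.

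By \eqref{eq:a}, $\tau=0$. Differentiating $|J_\mu u|^2=|\mu|^2|u|^2$ along $u$ and using \eqref{eq:b}, we
see that the metric on $V$ is parallel along $D$. Thus $\nabla$ is a metric connection, $N_\mu(X)$
anticommutes with $J_\mu$, and \eqref{eq:type} applies to unit $\mu$.

\paragraph{The dynamic multiplier.}
For $u\ne0$ the map $\nu\mapsto J_\nu u$ is injective. So $\nu_0\neq0$ in Lemma \ref{lem:pmp}, and
\eqref{eq:red} holds. As this is true for every $\mu$, each homogeneous part $E_i$ lies in $W_qu$. Define
smooth functions $\beta_i(\mu,u)\in V$ by $E_i=J_{\beta_i}u$. Then
\[
\nu=-|\mu|^2\mu+\beta_2+\beta_1 .
\]
Along \eqref{eq:K}, the derivative of $\beta_i$ is $\nabla_u\beta_i+\partial\beta_i$. Here the first term is
computed with $\mu$ and $u$ parallel, and $\partial\beta_i=\frac{d}{dt}\big|_{t=0}\beta_i(\mu,e^{tA}u)$. The
operator $\partial$ raises the degree in $\mu$ by one. Sorting the second equation of \eqref{eq:red} by
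degree gives
\begin{equation}\label{eq:deg}
\partial\beta_2=0,\qquad \nabla_u\beta_2+\partial\beta_1=0,\qquad
\ip{\nabla_u\beta_1}{Z}=|u|^2\ip{\Theta(\mu,Z)}{u}.
\end{equation}
By the first equation, $\beta_2$ is constant on the circle $e^{tA}u$, which passes through $-u$ when
$\mu\ne0$. But $E_2$ is even in $u$, so $\beta_2$ is odd. Hence $\beta_2=0$. By \eqref{eq:type},
$E_2=-2AN_\mu(u)u$. Therefore $N_\mu(u)u=0$, and $N=0$ by \eqref{eq:cyc}.

\paragraph{Invariance of the curvature.}
Let $Z_i$ be an orthonormal basis of $V_q$. Write $J_i=J_{Z_i}$ and $L_{ij}=(\nabla_{Z_i}J)_{Z_j}$. By
\eqref{eq:bV},
\[
\ip{R(X,Y)Z_i}{Z_j}=-\ip{L_{ij}X}{Y}.
\]
So $L_{ij}=-L_{ji}$, as observed for foliations in \cite{bgrv}. Since $N=0$, the curvature acts on the
tensor $J$ by $R(X,Y)\cdot J=-\nabla_{\Omega(X,Y)}J$. Evaluated on $Z_i$, this says
\begin{equation}\label{eq:ricci}
[R(X,Y),J_i]=\sum_j\Big(\ip{J_jX}{Y}L_{ij}-\ip{L_{ij}X}{Y}J_j\Big).
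\end{equation}
Hence $\ip{[R(X,Y),J_i]X'}{Y'}$ changes sign when the pairs $(X,Y)$ and $(X',Y')$ are exchanged. By the
pair symmetry of $R$, this means that every $A\in W_q$ acts as a derivation:
\begin{equation}\label{eq:der}
AR(X,Y)Y'=R(AX,Y)Y'+R(X,AY)Y'+R(X,Y)AY' .
\end{equation}
Equivalently, $R$ on $D$ is invariant under $e^{tA}$.

\paragraph{The remaining two equations.}
We now have $R(Au,u)u=J_{\beta_1}u$, and $\partial\beta_1=0$ by \eqref{eq:deg}. Replacing $u$ by $e^{tA}u$
gives $e^{tA}J_{\beta_1}u=J_{\beta_1}e^{tA}u$, so $[A,J_{\beta_1}]u=0$. If $\beta^\perp$ is the part of
$\beta_1$ orthogonal to $\mu$, then $[A,J_{\beta_1}]=2AJ_{\beta^\perp}$. Hence $\beta^\perp=0$.

The linear map $\mu\mapsto\beta_1(\mu,u)$ thus has every nonzero vector as an eigenvector, and is a
scalar. By Lemma \ref{lem:hol}, $\beta_1=c|u|^2\mu$ for a function $c$ on $Q$. The last equation of
\eqref{eq:deg} becomes
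\[
dc(u)\ip{\mu}{Z}=\ip{\Theta(\mu,Z)}{u}.
\]
The left side is symmetric in $\mu,Z$ and the right side is skew, so both vanish. Thus $\Theta=0$, and $c$
is constant because $D$ is bracket generating.

Conversely, under the conditions just found, $\nu=(c|u|^2-|\mu|^2)\mu$ is parallel along each solution of
\eqref{eq:K} and solves \eqref{eq:red}. By Lemma \ref{lem:pmp} we arrive at the following.

\begin{proposition}\label{prop:fat}
A fat system is compatible if and only if
\begin{itemize}
\item[(i)] $J_\mu^2=-|\mu|^2\Id$ for an inner product on $V^*$;
\item[(ii)] $\tau=0$, $N=0$ and $\Theta=0$;
\item[(iii)] $R(J_\mu u,u)u=c|u|^2J_\mu u$ for all $\mu$ and $u$, with $c$ a constant.
\end{itemize}
Every solution of \eqref{eq:K} then solves \eqref{eq:D}, with $\nu_0=1$ and $\nu=(c|u|^2-|\mu|^2)\mu$.
\end{proposition}

\subsection{The Hopf Fibrations}\label{sec:hopf}

The H-type groups satisfy Proposition \ref{prop:fat} with $c=0$. Consider next the Hopf fibrations
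\begin{equation}\label{eq:hopf}
S^{2l+1}\to\mathbb CP^l,\qquad \mathbb CP^{2l+1}\to\mathbb HP^l,\qquad
S^{4l+3}\to\mathbb HP^l,\qquad S^{15}\to S^8,
\end{equation}
and their noncompact duals (see \cite{bi}),
\begin{equation}\label{eq:dual}
H^{2l+1}_1\to\mathbb CH^l,\qquad \mathbb CH^{2l+1}_1\to\mathbb HH^l,\qquad
H^{4l+3}_3\to\mathbb HH^l,\qquad H^{15}_7\to H^8 .
\end{equation}
Here $l\ge1$, and $m=1,2,3,7$, respectively. We take $V$ tangent to the fibers and $D$ orthogonal to them.

Put $\epsilon=1$ in \eqref{eq:hopf} and $\epsilon=-1$ in \eqref{eq:dual}. Each map is a pseudo-Riemannian
submersion with totally geodesic fibers. The metric $\bar g$ of the total space is positive on $D$ and
has sign $\epsilon$ on $V$; the kinetic energy metric is $\bar g|_D\oplus\epsilon\bar g|_V$. Either $\bar g$
has constant curvature $\epsilon$, or it has constant holomorphic curvature $4\epsilon$ for a parallel
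complex structure $\mathcal I$ preserving $V$.

Clearly $\tau=0$ and $\Theta=0$, and $R$ on $D$ is the curvature of the base. With $\mu=\bar g(Z,\cdot)$,
O'Neill's equations \cite{oneill} read
\begin{align*}
\bar g(\bar R(X,Y)u,Z)&=\pm\tfrac12\ip{N_\mu(u)X}{Y},\\
\bar g(\bar R(Z,u)u,Z)&=\tfrac14|J_\mu u|^2,\\
\ip{R(Y,u)u}{Y'}&=\bar g(\bar R(Y,u)u,Y')+\tfrac34\,\bar g(\Omega(u,Y),\Omega(u,Y')).
\end{align*}
Since $\bar R(D,D)D\subset D$, the first gives $N=0$. The second gives
$|J_\mu u|^2=4\epsilon\,\bar g(Z,Z)|u|^2$. This proves (i), and shows that
$\Omega(u,J_\mu u)=4\epsilon|u|^2Z$.

The vector $J_\mu u$ is orthogonal to $u$. In the complex case it is also orthogonal to $\mathcal Iu$,
because $\Omega(u,\mathcal Iu)=2(\bar\nabla_u\mathcal Iu)_V=\mathcal I\,\Omega(u,u)=0$. So
$\bar R(J_\mu u,u)u=\epsilon|u|^2J_\mu u$, and the third equation gives (iii) with $c=4\epsilon$. All these
systems are therefore compatible. Scaling the metric produces every value $c\ne0$.

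\subsection{Classification}

We will now show that there are no other examples. Assume (i)--(iii), and give $V$ the metric from (i).

\paragraph{The vertical derivative of $J$.}
Let $m\ge2$ and $|u|=1$. Write $J=J_1$, $K=J_2$ and $p=R(Ju,u)Ku$. Differentiating (iii) for $J$ in the
direction $Ku$ gives
\begin{equation}\label{eq:pol}
R(JKu,u)u+R(Ju,Ku)u+p=cJKu .
\end{equation}
Adding the same equation with $J$ and $K$ exchanged yields $R(Ku,u)Ju=-p$. The Bianchi identity then gives
$R(Ju,Ku)u=2p$, so \eqref{eq:pol} becomes $R(JKu,u)u=cJKu-3p$. On the other hand, applying \eqref{eq:der}
with $A=J$ to $R(Ku,u)u=cKu$ gives $R(JKu,u)u=cJKu+3p$. Hence $p=0$.

Now take $i=1$, $X=Ku$, $Y=u$ in \eqref{eq:ricci}, and apply both sides to $u$:
\[
-cJKu=-L_{12}u+\sum_j\ip{L_{1j}u}{Ku}J_ju .
\]
Differentiating the Clifford relations along $Z_1$ gives $\ip{L_{1j}u}{Ku}=-\ip{J_ju}{L_{12}u}$. If $\pi_u$ is
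the orthogonal projection onto $W_qu$, it follows that $(\Id+\pi_u)L_{12}u=cJKu$, or
\begin{equation}\label{eq:L}
L_{12}u=c\big(\Id-\tfrac12\pi_u\big)J_1J_2u .
\end{equation}
By homogeneity this holds for all $u\ne0$.

If $c=0$, then $L_{12}=0$. If $m=2$, then $J_1J_2u$ is orthogonal to $W_qu$, and $L_{12}=cJ_1J_2$. Suppose
$m\ge3$ and $c\ne0$. By \eqref{eq:L}, the vector $\pi_uJ_1J_2u$ depends linearly on $u$. It equals $J_1J_2u$
on the eigenvectors of the symmetric involution $J_1J_2J_3$, because there $J_1J_2u=\pm J_3u$. These
eigenvectors span $D_q$. Therefore $J_1J_2u\in W_qu$ for all $u$, and $L_{12}=\frac c2J_1J_2$.

The orthonormal basis was arbitrary, so in every case
\[
L_{ij}=\tfrac\kappa2[J_i,J_j],\qquad \kappa=c\ \mbox{ if } m\le2,\qquad \kappa=c/2\ \mbox{ if } m\ge3 .
\]

\paragraph{The possible dimensions.}
The property that $J_1J_2u\in W_qu$ for all $u$ and all orthonormal $Z_1,Z_2$ is the $J^2$-condition. By
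\cite[Theorem 1.1]{cdkr}, the H-type algebras satisfying it are the Iwasawa nilpotent algebras of the
simple groups of real rank one. For $m\ge3$ these are the quaternionic Heisenberg algebras, with $m=3$ and
$D_q=\mathbb H^l$, and the octonionic one, with $m=7$ and $D_q=\mathbb O$. For $m=1$ and $m=2$, the Clifford
module $D_q$ is necessarily $\mathbb C^l$ and $\mathbb H^l$, respectively.

Thus, if $c\ne0$, the triple $(D_q,V_q,J)$ is isometric to that of a scaled example from
\S\ref{sec:hopf} with the same $c$. If $c=0$, it is that of an H-type group.

\paragraph{Local uniqueness.}
Modify the connection by $\tilde\nabla_ZX=\nabla_ZX-\frac\kappa2J_ZX$, leaving its other components
unchanged. Then $D$, $V$, $g$ and $J$ are all $\tilde\nabla$-parallel. We claim that the torsion and the
curvature of $\tilde\nabla$ at a point are determined by $c$ and by the triple $(D_q,V_q,J)$ with its inner
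products. For the torsion this is clear.

For $R(X,Y)$ acting on $D$, consider the difference of two candidates. It has the Riemannian symmetries,
commutes with $J_1$ by \eqref{eq:ricci}, and has zero holomorphic sectional curvature by (iii). Such a
tensor vanishes \cite[Vol.~II, Ch.~IX, Prop.~7.1]{kn}. By \eqref{eq:bD}, $\ip{R(Z,X)Y}{Y'}$ is symmetric in
$X,Y$. It is also skew in $Y,Y'$, so it is zero. The Bianchi identity for $Z,Z',X$ gives $R(Z,Z')X=0$. The
difference $\tilde R-R$ is an algebraic expression in $\kappa$, $J$, $\nabla J$ and $\Tor$, so the action of
$\tilde R$ on $D$ is determined. Finally, $\tilde\nabla J=0$ gives
$J_{\tilde R(\xi,\xi')Z}=[\tilde R(\xi,\xi'),J_Z]$, which determines its action on $V$. This proves the claim.

Applied to parallel transport, the claim shows that $\tilde\nabla$ has parallel torsion and curvature. For
two such connections, a linear isomorphism of tangent spaces that matches torsion and curvature is the
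differential of a local affine diffeomorphism \cite[Vol.~I, Ch.~VI, Thm.~7.4]{kn}. Apply this to the
isometry of triples found above. The resulting map matches the parallel objects $D$, $V$ and $g$, and so
is a local equivalence. We have thus shown:

\begin{theorem}\label{thm:fat}
A system with strongly bracket generating constraints is compatible if and only if, after a constant
scaling of the metric, it is locally equivalent to an H-type group, to one of the Hopf fibrations
\eqref{eq:hopf}, or to one of their duals \eqref{eq:dual}. In particular, if it is compatible and
$m\notin\{1,2,3,7\}$, it is locally an H-type group.
\end{theorem}

\section{SYSTEMS WITH ONE CONSTRAINT}

In this section we will treat $m=1$ without assuming that the constraint is contact. This also settles
the case of two controls. As an example, we will consider a constrained rigid body.

\subsection{Theory}

Assume $m=1$ and the system is compatible. We work at first on the nonempty open set where $W_q\ne0$, all
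of whose points are regular.

\paragraph{The constraint has a symmetry.}
By Theorem \ref{thm:cube}, we can locally normalize the constraint form $\theta\in V^*$ so that $J=J_\theta$
satisfies $J^3=-J$. Then $\Pi=-J^2$ is the orthogonal projection onto a subbundle $D_1$, whose complement
in $D$ is $D_0=\ker J$. By \eqref{eq:a}, $\tau(u)=0$ whenever $Ju\ne0$. So $\tau=0$.

Write $\nabla_X\theta=\eta(X)\theta$ and $N=N_\theta$, so that $N(X)=\nabla_XJ-\eta(X)J$. Let $u\in D_1$ be a
unit vector. Since $\Pi$ is a projection, $2\ip{(\nabla_XJ)u}{Ju}=\ip{(\nabla_X\Pi)u}{u}=0$, and hence
\[
\ip{N(X)u}{Ju}=-\eta(X).
\]
Taking $X=u$ and using \eqref{eq:b} shows that $\eta=0$ on $D_1$. For $U\in D_0$, differentiating \eqref{eq:b}
in the direction $U$ gives $\ip{N(u)U}{Ju}=\eta(U)$. Replacing $u$ by $Ju$ gives $\ip{N(Ju)U}{u}=-\eta(U)$.
Then \eqref{eq:cyc} for $U,u,Ju$ reads $-3\eta(U)=0$. Thus $\theta$ is parallel along $D$.

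It follows that $\|J_\mu\|$ is constant when $\mu$ is parallel along a curve tangent to $D$. Such a curve
cannot reach a point where $W_q=0$. By Chow's theorem, $W_q\ne0$ everywhere.

The field $Z\in V$ with $\theta(Z)=1$ satisfies $[X,Z]_V=0$ and $\tau_Z=0$, so its flow preserves $D$ and
$g|_D$. We pass to the local quotient $M$. It is a Riemannian manifold, $\nabla$ descends to its Levi-Civita
connection, $N=\nabla J$, and $d\theta$ descends to the closed form $\ip{\cdot}{J\cdot}$. Regard $\mu$ and $\nu$
as numbers, and compute \eqref{eq:E} with $A=J$. When $Ju\ne0$, we have $\nu_0\ne0$ in Lemma \ref{lem:pmp}.
Since $\Theta=0$, condition \eqref{eq:red} becomes
\begin{equation}\label{eq:one}
-\mu^3Ju+\mu^2E_2+\mu E_1=\nu Ju,\qquad \nu\mbox{ constant along the solution of }\dot u=\mu Ju .
\end{equation}
As $\mu$ is arbitrary, $E_1$ and $E_2$ are both multiples of $Ju$.

\paragraph{A submersion.}
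From now on $X,Y\in D_1$ and $U,U'\in D_0$. We write $u=X+U$, and use subscripts $0,1$ for components.
Equation \eqref{eq:b} says $\ip{(\nabla_u\Pi)X}{U}=0$. Separating degrees gives $(\nabla_XX)_0=0$ and
$(\nabla_UU)_1=0$. Also $D_0$ is integrable, being the kernel of a closed form of constant rank.

So $D_0$ is locally the vertical bundle of a Riemannian submersion $M\to\Sigma$ with totally geodesic
fibers, and $J$ descends to an almost K\"ahler structure on $\Sigma$. Let $\mathcal A_XY=\frac12[X,Y]_0$, and
define $F_U$ by $\ip{F_UX}{Y}=-\ip{\mathcal A_XY}{U}$. For basic fields $X,Y$ we have \cite{oneill}
\[
\nabla_XY=\nabla^\Sigma_XY+\mathcal A_XY,\qquad \nabla_UX=(\nabla_XU)_1=F_UX .
\]
With $N^\Sigma=\nabla^\Sigma J$, these give
\[
N(X)Y=N^\Sigma(X)Y+\mathcal A_XJY,\quad N(X)U=-JF_UX,\quad N(U)Y=[F_U,J]Y,\quad N(U)U'=0 .
\]

\paragraph{The term $E_2$.}
Substituting in \eqref{eq:E}, and using \eqref{eq:type} on $\Sigma$, we find
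\[
E_2=2N^\Sigma(X)JX-2JF_UJX .
\]
For $U=0$ this is both a multiple of $JX$ and orthogonal to $JX$. Hence $N^\Sigma(X)X=0$, and $\Sigma$ is
K\"ahler by \eqref{eq:cyc}. For general $U$, every $X\neq0$ is then an eigenvector of $F_UJ$, so $F_U$ is a
multiple of $J$. There is therefore a section $\zeta$ of $D_0$ such that, with $f=\ip{\zeta}{U}$,
\[
\mathcal A_XY=\tfrac12\ip{JX}{Y}\zeta,\qquad F_U=-\tfrac f2J,\qquad E_2=-fJX .
\]

\paragraph{The term $E_1$.}
Let $\nabla^0$ be the induced connection on $D_0$. We now have $N(u)u=\frac12(|X|^2\zeta-fX)$. Along a geodesic
of $M$ one has $\dot X=\frac f2JX$ and $\dot f=\ip{\nabla^0_u\zeta}{U}$. Differentiating along it gives
\begin{equation}\label{eq:dN}
(\nabla_uN)(u)u=\tfrac12|X|^2\nabla^0_u\zeta-\tfrac12\ip{\nabla^0_u\zeta}{U}X
-\tfrac14\big(|\zeta|^2|X|^2+f^2\big)JX .
\end{equation}
O'Neill's equations give the vertical components
\begin{align*}
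(R(JX,X)X)_0&=\tfrac12|X|^2\nabla^0_X\zeta,&(R(JX,U)X)_0&=\tfrac12|X|^2\nabla^0_U\zeta,\\
(R(JX,X)U)_0&=|X|^2\nabla^0_U\zeta,&(R(JX,U)U)_0&=0 .
\end{align*}
Hence $(E_1)_0=|X|^2(\nabla^0_X\zeta+2\nabla^0_U\zeta)$. This must vanish, so $\nabla^0\zeta=0$.

With $\zeta$ parallel in $D_0$, the components of $R$ with exactly one vertical argument vanish, and
O'Neill's equations give
\[
R(JX,u)u=R^\Sigma(JX,X)X-\tfrac34|\zeta|^2|X|^2JX+\tfrac14f^2JX .
\]
Adding \eqref{eq:dN}, we obtain $E_1=R^\Sigma(JX,X)X-|\zeta|^2|X|^2JX$. By Lemma \ref{lem:hol}, the holomorphic
sectional curvature of $\Sigma$ is a function $c$ of the point alone, and \eqref{eq:one} requires
\begin{equation}\label{eq:nu}
\nu=-\mu^3-\mu^2f+\mu\big(c-|\zeta|^2\big)|X|^2 .
\end{equation}
The quantities $\mu$, $f$, $|\zeta|$ and $|X|$ are constant along the solutions of $\dot u=\mu Ju$. Since $\nu$
must be constant too, $c$ is constant.

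\paragraph{Splitting.}
The subbundle $D_0\cap\zeta^\perp$ is parallel in $M$, because $\nabla^0\zeta=0$ and $F_U=0$ for $U\perp\zeta$. By
the local de Rham theorem it is tangent to a Riemannian factor $M_0$. Let $\alpha$ be a local primitive of
the K\"ahler form $\ip{\cdot}{J\cdot}$ of $\Sigma$. Then $\theta=dz+\alpha$, for a coordinate $z$ with
$Z=\partial_z$.

If $\zeta=0$, the other factor of $M$ is $\Sigma$. Otherwise it is tangent to $D_1\oplus\R\zeta$. There $\zeta$
commutes with basic fields, and $[X,Y]_0=\ip{JX}{Y}\zeta$. So the one-form that vanishes on $D_1$ and equals
$1$ on $\zeta$ has differential $d\alpha$, and is locally $dw+\alpha$.

Conversely, on any manifold of this form the above computations show that \eqref{eq:nu} solves
\eqref{eq:one}. With Lemma \ref{lem:pmp}, we conclude:

\begin{theorem}\label{thm:one}
A system with one constraint is compatible if and only if it is locally equivalent to
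\[
Q=M_1\times M_0\times\R,\qquad D=\ker(dz+\alpha),\qquad V=\R\,\partial_z,
\]
with the metric on $D$ lifted from the Riemannian product $M_1\times M_0$, where:
\begin{itemize}
\item[(i)] $\alpha$ is a primitive of the K\"ahler form of a K\"ahler manifold $\Sigma$ of positive dimension
and constant holomorphic sectional curvature;
\item[(ii)] $M_1$ is either $\Sigma$, or $\Sigma\times\R$ with the metric $g_\Sigma+s^2(dw+\alpha)^2$ for a
constant $s>0$;
\item[(iii)] $M_0$ is any Riemannian manifold, possibly a point.
\end{itemize}
Every solution of \eqref{eq:K} then solves \eqref{eq:D} with $\nu_0=1$.
\end{theorem}

If $n-m=2$, then $W_q\subset\mathfrak{so}(2)$, and for a compatible system Theorem \ref{thm:cube} forces $m=1$.
Then $M=\Sigma$ is a surface. This gives:

\begin{corollary}\label{cor:two}
A system with two controls is compatible if and only if $n=3$ and it is locally equivalent to the system
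$D=\ker(dz+\alpha)$, $V=\R\,\partial_z$ over a surface of constant curvature with area form $d\alpha$.
\end{corollary}

\subsection{The Constrained Rigid Body}

Consider a rigid body with inertia tensor $\mathbb I$, subject to Suslov's constraint $\omega_z=0$ on its
body-fixed angular velocity. The normalized form $\theta$ is left invariant. So $Z$ is the left invariant
field along $\mathbb I^{-1}\hat{\mathbf e}_z$. Its flow preserves $D$ only if $\hat{\mathbf e}_z$ is a principal
axis, and then preserves $g|_D$ only if the other two principal moments are equal. In that case the
quotient is a round sphere, and Corollary \ref{cor:two} applies. The constrained body is therefore
compatible exactly when it is dynamically symmetric about the constrained axis.

\section{CONCLUSIONS}

We have asked when the $2n$ kinematic Boltzmann-Hamel equations produce, on short arcs, motions of least
control force. For bracket generating, fully actuated systems without potential, this requires step two
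and a span of Hamel matrices closed under cubing, at all regular points. That excludes both rolling discs.
On Carnot groups nothing more is required, and optimality then holds whenever $\|J_\mu\|T\le2\pi$.

For strongly bracket generating constraints, for one constraint, and for two controls, we obtained complete
local lists. In each case the dynamic multiplier is an explicit cubic expression in $u$ and $\mu$, so the
$2n$ kinematic equations supply a family of solutions of the $4n-2m$ dynamic ones.

Two matters are left open. We have not classified general systems with $m\ge2$ that are not strongly bracket
generating; outside Carnot groups we have only necessary conditions for them. Also, for the curved examples
we have proved dynamic optimality only on short arcs, and not along every kinematic minimizer.

\end{document}
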